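# Tight Bounds on the Price of Anarchy in Formation Games of Reliable Networks with Symmetric Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network formation game of Meirom, Mannor and Orda, in which every player requires two node-disjoint paths to every other player. Major players have importance $A$ and pay $c_A$ per link, while minor players pay $c_B$. The known bound on the price of anarchy in the large network limit is $5c_B/2$. For $1<c_A\le c_B$ and $c_A<A/2$, we show that its true order in this limit is $\sqrt{c_A}$, regardless of $c_B$, $A$ and the weight of the backup path. For each fixed positive backup weight, we also determine the price of anarchy up to a constant factor at every finite size, provided there are either no major players or at least ten. The upper bounds remain valid with monetary transfers.

## I. Introduction

No single party plans the connections between the Internet's Autonomous Systems. A link appears when two operators both find it worth its price, and each operator cares about its backup routes as well as its everyday ones. It is natural to ask how much efficiency is lost in this process.

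Network formation games make the question precise. In the game of Fabrikant et al. [4], players pay for their links and for their distances to others. Corbo and Parkes [5] studied the bilateral version under pairwise stability [6]. With $N$ identical players and link price $1<c\le N^2$, its price of anarchy is $\Theta(\min\{\sqrt c,N/\sqrt c\})$, the lower bound being due to Demaine et al. [7]. Stronger forms of cooperation are examined in [8]. Protection against the loss of a link was studied by Kliemann [9] for a connectivity objective, and by Chauhan et al. [10] for expected distances in a unilateral game.

Meirom, Mannor and Orda divided the players into major and minor ones [2], and then required a backup path disjoint from the primary one [1]; see also their extended account [3]. Theorem 10 of [1] has two parts. If backup paths are required only towards major players, the price of anarchy is unbounded. If they are required towards everyone, the proof gives the bound $5c_B/2$ in the limit of many major players and many more minor players. (The statement there writes this linear bound as $o(c)$.) We know of no later improvement of this bound, and of no matching lower bound.

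The analysis of the game without backup paths does not carry over directly. The cost of a pair of disjoint paths violates the triangle inequality, so a small diameter does not by itself make routing cheap. Bad equilibria are also harder to build, since two remote players can often shorten each other's backup routes to the whole network.

Our contributions are listed below. They concern symmetric, node-disjoint requirements, with $1<c_A\le c_B$, $c_A<A/2$, and a number $n_A$ of major players that is zero or at least ten. We write $n_B$ for the number of minor players, $N=n_A+n_B$, $M=An_A+n_B$, and $\delta\in[0,1]$ for the weight of the backup path.

- In the limit considered in [1], the price of anarchy is $\Theta(\sqrt{c_A})$, with absolute constants. At every finite size it is $O(\sqrt{c_B})$.
- For each fixed $\delta>0$, the price of anarchy is $\Theta(\Psi)$ at every size, where
$$
\Psi=1+\frac{\Lambda\, n_BM}{NM+c_Bn_B},\qquad
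\Lambda=\min\Big\{n_B,\ \sqrt{c_B},\ \sqrt{c_A}+\frac{c_B}{An_A}\Big\}. \tag{1}
$$
The last term of the minimum is omitted when $n_A=0$. Uniformly in $\delta$, the price of anarchy lies between $\Omega(\Psi)$ and $O(\Psi+\log n_B)$.
- All the upper bounds also hold when monetary transfers are allowed.

Section II recalls the model. Section III bounds the routing costs and the link costs of equilibria, constructs costly equilibria, and combines these results in Theorem 15. Section IV concludes.

## II. Model

The players are the nodes of a simple undirected graph $G$. They are divided into a set $T_A$ of $n_A$ *major* players and a set $T_B$ of $n_B\ge1$ *minor* players, with $N\ge3$. A major player $i$ has weight $w(i)=A$ and link price $c_i=c_A$. A minor player has $w(i)=1$ and $c_i=c_B$. Thus $M$ is the total weight. Throughout, we assume
$$
1<c_A\le c_B,\qquad c_A<A/2,\qquad 0\le\delta\le1,\qquad n_A=0\ \text{ or }\ n_A\ge10 .
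$$
The conditions on the prices are those used in [1]. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless we say otherwise.

We write $d(u,v)$ for the hop distance, $|P|$ for the length of a path $P$, and $P[x,y]$ for its part between $x$ and $y$. For a node set or a subgraph named $W$, $|W|$ is the number of its nodes.

### A. Basic model

**Definition 1** ([1], with $\tau=1$). The cost of an ordered pair of paths $(P,Q)$ is $(|P|+\delta|Q|)/(1+\delta)$. The *routing cost* $\rho(u,v)$ is the least cost of two distinct $u$–$v$ paths with no common interior node, and $\rho(u,u)=0$. The cost of player $u$ is
$$
C(u)=c_u\deg(u)+\sum_x w(x)\rho(u,x).
$$
If $u$ and $v$ are connected but have no such pair, then $\rho(u,v)=d(u,v)/(1+\delta)+\mathcal Q_1$. If they are disconnected, then $\rho(u,v)=\mathcal Q_2$. Both $\mathcal Q_1$ and $\mathcal Q_2-\mathcal Q_1$ tend to infinity.

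For $\delta>0$ these are the penalties of [1]. For $\delta=0$ they keep the reliability requirement in force. Adding a link never increases a routing cost.

**Definition 2.** The *gain* of $u$ from a link to $v$, and its *loss* from the removal of a link $e$, are
$$
g_u(v)=\sum_x w(x)\big(\rho_G(u,x)-\rho_{G+uv}(u,x)\big),\qquad
\ell_u(e)=\sum_x w(x)\big(\rho_{G-e}(u,x)-\rho_G(u,x)\big).
$$
We say that $u$ *refuses* $v$ if $g_u(v)\le c_u$. If $uv$ is already a link, then $G+uv=G$, and so $u$ refuses $v$.

**Definition 3** ([6]). A network is *pairwise stable* if:

a) $\ell_u(e)\ge c_u$ for every link $e$ and each of its ends $u$;

b) for every missing link $uv$, $g_u(v)>c_u$ implies $g_v(u)<c_v$.

The social cost is $\mathcal S=\sum_u C(u)$, and its minimum is $\mathcal S_{opt}$. The *price of anarchy* $PoA$ is the largest value of $\mathcal S/\mathcal S_{opt}$ over pairwise stable networks.

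In [1] stability is written with strict inequalities. This only shrinks the set of equilibria, so our upper bounds apply to that convention too. The networks in our lower bound satisfy the strict inequalities for all but finitely many values of $c_B$, the other parameters being fixed.

### B. Utility transfer

When monetary transfers are allowed, the two ends of a link act on the sum of their costs [1]. A network is *stable with transfers* if $g_u(v)+g_v(u)\le c_u+c_v$ for every missing link and $\ell_u(uv)+\ell_v(uv)\ge c_u+c_v$ for every link. Both notions of stability imply the following.

- **(S1)** Of any two players, at least one refuses the other.
- **(S2)** Every link $e=uv$ satisfies $c_u+c_v\le \ell_u(e)+\ell_v(e)$.

We call a network *weakly stable* if it satisfies (S1) and (S2). Our upper bounds use nothing more.

## III. Static analysis

We use three standard facts about 2-connected graphs [14]. Any two nodes lie on a cycle. For any nodes $z_1\ne z_2$ and $v$, some $z_1$–$z_2$ path contains $v$. Finally, 2-connectivity is preserved by adding an ear, and by taking the union with another 2-connected graph that shares two nodes. The first fact gives
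$$
d(u,v)\le\rho(u,v)\le |W|/2\qquad\text{whenever $u,v$ lie in a 2-connected subgraph $W$.} \tag{2}
$$

A pair of nodes is *tight* if it is a link of a triangle, or if it is non-adjacent and has two common neighbors. The routing cost of a tight pair can be lowered only by a new link joining that very pair, and then by exactly $1/(1+\delta)$.

A link of a 2-connected network is *critical* if its removal creates a cut node. Such a node separates the ends of the link, so neither end wishes to remove it. Every link at a node of degree two is critical.

The first lemma collects observations that are essentially contained in [1].

**Lemma 4.** A new link $uv$ lowers $\rho(u,v)$ by at least $1/(1+\delta)$. Every weakly stable network is 2-connected, and its major players form a clique. A pairwise stable network exists, and
$$
(N-1)M+2c_Bn_B\le \mathcal S_{opt}\le 3NM+4c_Bn_B .
$$

*Proof.* If an optimal pair for non-adjacent $u,v$ has lengths $2\le l\le l'$, the new link provides a pair of lengths $1,l$. If there was no pair, the link reduces the penalty. This proves the first claim. Since $A/(1+\delta)>c_A$, (S1) forces all major players to be adjacent. Nodes in different components of $G$, or of $G-z$ for a cut node $z$, would both reduce a penalty by linking. Hence $G$ is 2-connected.

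An optimal network is 2-connected, so its degrees are at least two and its routing costs at least one. This gives the lower estimate. For the upper estimate, take the major clique and link every minor player to two fixed major players. If $n_A=0$, take two adjacent centers and link everyone else to both. All pairs are tight, so routing contributes at most $2NM$. The links contribute at most $NM+4c_Bn_B$.

In this network every missing link has a minor end, and its other end gains at most $1$. Clique links are kept, and all other links are critical, except possibly the link between the centers when $n_A=0$. So the network is pairwise stable unless $n_A=0$, $N\ge4$ and $(1+(N-2)\delta)/(1+\delta)<c_B$. In that case remove the link between the centers. The resulting $K_{2,N-2}$ is pairwise stable: its links are critical, and a link between two non-centers gains only $(1+2\delta)/(1+\delta)<c_B$. ∎

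### A. Routing costs

We first develop a substitute for the triangle inequality. A *piece* is a subgraph that is 2-connected or consists of a single link. For $x\notin W$, a *fan* from $x$ to $W$ is a pair of paths from $x$ to $W$ that share only $x$ and meet $W$ only in their last nodes. Let $\varphi(x,W)$ be the least cost of a fan. Any two paths from $x$ to $W$ that share only $x$ can be truncated to a fan.

**Lemma 5.** Let $G$ be 2-connected with diameter $D$, let $|W|\ge2$, and let $x\notin W$.

a) If $W$ is a piece and $v\in W$, then $\rho(x,v)\le\varphi(x,W)+|W|-1$.

b) If $z\in W$ and $R$ is a path from $x$ to $W$ that avoids $z$, then $\varphi(x,W)\le\rho(x,z)+|R|$.

c) Some path joins two distinct nodes of $W$ and has between $1$ and $2D$ interior nodes, all outside $W$. In particular, $\rho(u,v)\le D+1$ for every link $uv$.

*Proof.* a) Let an optimal fan end at $z_1,z_2$. Take a $z_1$–$z_2$ path in $W$ that contains $v$, and split it at $v$. Its two parts extend the two paths of the fan, each by at most $|W|-1$.

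b) Take an optimal pair of $x$–$z$ paths, and let $y$ be the last node of $R$ on their union. On a path of the pair that contains $y$, replace the part after $y$ by the part of $R$ after $y$. The two paths now share only $x$, and both end in $W$.

c) Grow a breadth-first forest with the nodes of $W$ as roots. Some tree, with root $z$, has a non-root node. As $G-z$ is connected, a link joins a non-root node of this tree to another tree. This link and the two tree paths form the required path. For the last statement, take $W=\{u,v\}$ and use (2). ∎

The next lemma shows that a large routing cost produces a quadratic gain. Its first part is the usual diameter argument [4], [5], [2]. For the second part we grow a piece by short ears, a device familiar from work on graph orientations [11], and stop at a size proportional to the routing cost.

**Lemma 6.** Let $G$ be 2-connected with diameter $D$. If $g_u(v)\le\gamma$ and $\gamma\ge1$, then
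$$
d(u,v)\le3\sqrt\gamma\qquad\text{and}\qquad\rho(u,v)\le3\sqrt\gamma+5D .
$$

*Proof.* For adjacent nodes use Lemma 5(c). Otherwise let $P$ be a shortest $u$–$v$ path, of length $h$, and let $Z$ be the cycle $P+uv$. Applying (2) to the nodes of $Z$ gives
$$
\gamma\ge\sum_{i=1}^h\max\Big\{0,\ i-\frac{h+1}2\Big\}\ge\frac{h^2-1}8 .
$$
Hence $h\le3\sqrt\gamma$.

Put $L=\rho(u,v)-\frac32D$, and assume $L>0$, as otherwise we are done. Let $W$ be a piece of $G$ that contains the last link of $P$, and let $m=|W|-1$. We claim that
$$
\gamma\ge m\big(L-\tfrac32m\big). \tag{3}
$$
If $u\in W$, then $\rho(u,v)\le m$ by (2), and the right side is negative. So let $u\notin W$, and let $x_0$ be a node of $W$ nearest to $u$. A shortest $u$–$x_0$ path avoids every other node $x$ of $W$. For each such $x$, parts (a) and (b) of Lemma 5 give
$$
\rho_G(u,x)\ge\varphi(u,W)-D\ge\rho(u,v)-m-D .
$$
In $G+uv$, the subgraph $W\cup Z$ is 2-connected and has at most $m+D$ nodes. Thus $\rho_{G+uv}(u,x)\le(m+D)/2$. So $u$ gains at least $L-\frac32m$ on each of $m$ nodes, which proves (3).

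Now start from the last link of $P$ and add ears by Lemma 5(c). The value of $m$ grows from $1$ to $N-1\ge L/3$ in steps of at most $2D$. At some stage $|m-L/3|\le D$, and (3) gives
$$
\gamma\ge \frac{L^2}6-\frac32\Big(m-\frac L3\Big)^2\ge\frac{L^2}6-\frac32D^2 .
$$
Hence $L\le\sqrt{6\gamma}+3D$, and the lemma follows. ∎

When $n_A\ge10$, we measure how far the minor players are from the clique by
$$
r=\max_{x\in T_B}\varphi(x,T_A)\ge1 .
$$

**Proposition 7.** In a weakly stable network, every routing cost is at most $18\sqrt{c_B}$. If $n_A\ge10$, then $r\le41\Lambda$.

*Proof.* By (S1) and Lemma 6, $D\le3\sqrt{c_B}$, and therefore all routing costs are at most $18\sqrt{c_B}$.

Let $v$ be minor, and let $a_0$ be a nearest major player, at distance $h$. By Lemma 5(b),
$$
\varphi(v,T_A)\le\rho(v,a')+h\qquad\text{for every major }a'\ne a_0. \tag{4}
$$
This gives $r\le21\sqrt{c_B}$. Also $r\le n_B$, since all nodes but the last on a path of a fan are minor.

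It remains to prove $r\le41\lambda$, where $\lambda=\sqrt{c_A}+c_B/(An_A)>1$. Fix a major player $a\ne a_0$. If $a$ refuses $v$, then $h\le3\sqrt{c_A}$ by Lemma 6. Otherwise $va$ is missing and $v$ refuses $a$. In $G+va$, every major player lies with $v$ on a cycle of length at most $h+3$. Consequently
$$
An_A\Big(h-\frac{h+3}2\Big)\le c_B .
$$
In both cases $h\le3\lambda$. As $v$ was arbitrary, $D\le6\lambda+1\le7\lambda$.

Consider the same two cases again. In the first, (4) and Lemma 6 give $\varphi(v,T_A)\le3\lambda+35\lambda+3\lambda$. In the second, (4) gives
$$
A(n_A-1)\Big(\varphi(v,T_A)-h-\frac{h+3}2\Big)\le g_v(a)\le c_B,
$$
so $\varphi(v,T_A)\le8\lambda$. ∎

When $\delta$ is small, two minor players with cheap fans may still have a large routing cost, since the short path of each may have to be joined to the long path of the other. The following lemma shows that one well-chosen link removes all such obstacles for a player at once.

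**Lemma 8.** Let $G$ be 2-connected, with $n_A\ge10$ major players forming a clique. For every minor $u$ and every nonempty $S\subseteq T_B\setminus\{u\}$, there is a $v\in S$ such that $\rho_{G+uv}(u,x)\le6r$ for all $x\in S$.

*Proof.* For each minor $x$, fix an optimal fan $(P_x,Q_x)$ to $T_A$ with $|P_x|\le|Q_x|$. Then
$$
|P_x|\le r,\qquad \frac{\delta|Q_x|}{1+\delta}\le r,\qquad D\le 2r+1. \tag{5}
$$

Suppose first that $P_v$ is disjoint from $P_u$ for some $v\in S$. These two paths, the link $uv$ and a clique link form a cycle with at most $2r+2$ nodes. Given $x\in S$, add the major ends of $P_x$ and $Q_x$ to this cycle, joining them to its two major nodes. This yields a piece $W$ of $G+uv$ with $|W|\le2r+4$. Either $x\in W$ or $\varphi(x,W)\le r$. By (2) and Lemma 5(a), $\rho_{G+uv}(u,x)\le3r+3$.

From now on, every $P_x$ with $x\in S$ meets $P_u$. Let $P'_x$ be the part of $P_x$ from $x$ to its first node on $P_u$. Among the last nodes of these paths, let $b$ be the farthest from $u$ along $P_u$.

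If $b=u$, use $P'_x$ as the primary $x$–$u$ path. The walk formed by $Q_x$, at most one clique link, and $P_u$ reversed contains a backup path. Thus $\rho_G(u,x)\le2r+1$, and any $v$ will do.

Assume $b\ne u$. Let $U$ consist of $u$ and the nodes of all paths $P'_x$ that end at $b$. Traverse $Q_u$ from its major end, and let $y$ be the first node of $U$ encountered. Note that $y\ne b$. Choose $v\in S$ such that $P'_v$ ends at $b$ and $y\in P'_v\cup\{u\}$. Set
$$
W=P_u[u,b]\cup P'_v\cup\{uv\}.
$$
This is a cycle or a single link of $G+uv$. It contains $u$, $b$ and $y$, and $|W|\le2r+1$. For $x\in S\cap W$ the claim follows from (2), or from Lemma 5(c) and (5) if $W$ is a single link.

Let $x\in S\setminus W$. The path $P'_x$ ends in $W$; let $z$ be its first node in $W$. We find a path $R$ from $W$ to $T_A$ that is disjoint from $P_x[x,z]$.

- If $z\ne b$, let $R$ be the part of $P_u$ from $b$ onwards. The path $P_x[x,z]$ can meet $P_u$ only at $z$, and then $z$ precedes $b$ on $P_u$.
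- If $z=b$, let $R$ be the part of $Q_u$ from $y$ onwards. Here $P_x[x,z]=P'_x$ lies in $U$, and $R$ meets $U$ only at $y$. Moreover $y\notin P'_x$, because $b$ is the only node of $P'_x$ in $W$.

The walk formed by $Q_x$, at most one clique link, and $R$ reversed leads from $x$ to $W$ and meets $P_x[x,z]$ only at $x$. By (5), $\varphi(x,W)\le2r+1$. Lemma 5(a) now gives $\rho_{G+uv}(u,x)\le4r+1$. ∎

**Corollary 9.** In a weakly stable network with $n_A\ge10$,
$$
\sum_{u\in T_B}\sum_{x\in T_B}\rho(u,x)\le12\,r\,n_B^2+2c_Bn_B .
$$

*Proof.* Let $S_u$ be the set of other minor players that $u$ refuses. If it is nonempty, Lemma 8 provides $v\in S_u$ with
$$
\sum_{x\in S_u}\big(\rho(u,x)-6r\big)\le g_u(v)\le c_B .
$$
Sum over $u\in T_B$. By (S1), every unordered pair of minor players is counted at least once. ∎

### B. Link costs

A link is *outer* if it has a minor end. A link $e=uv$ is *$s$-redundant* if $u$ and $v$ lie in a 2-connected subgraph of $G-e$ with at most $s$ nodes. We show that few outer links fail to be redundant, and that the redundant ones have a small total price.

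The first step uses the girth argument known from spanners [12]; see [13] for spanners of disjoint paths. Specifically, a graph with $n$ nodes and no cycle of length at most $2t$ has at most $n^{1+1/t}+n$ links. Otherwise it would have a subgraph of minimum degree above $n^{1/t}+1$, in which a ball of radius $t$ has more than $n$ nodes.

**Lemma 10.** Let $G$ be 2-connected with diameter $D$, and let its major players form a clique.

a) For every integer $t\ge1$, all but at most $7n_B^{1+1/t}$ outer links are $(6D+3+2t)$-redundant.

b) If $G-b$ has diameter at most $D'$ for every node $b$, then all but at most $6n_B$ outer links are $(6D+3+2D')$-redundant.

*Proof.* If a minor player has at least three major neighbors, each of its links to them is a chord of a 4-cycle, and so is 4-redundant. We discard the other minor–major links, of which there are at most $2n_B$. It remains to treat links between minor players.

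Fix a rooted breadth-first spanning tree. A non-tree link $e$ closes a cycle $C_e$ with at most $2D+1$ nodes. The *top* of $e$ is the lowest common ancestor of its ends. For each minor $u$ incident with a non-tree link, choose such a link $f(u)$ whose top is closest to the root. Denote that top by $b(u)$, and put $C_u=C_{f(u)}$. Discard the tree links between minor players and the links $f(u)$, at most $2n_B$ links in all.

Let $e=uv$ be a remaining link, with top $b$. The cycles $C_u$ and $C_v$ avoid $e$, and both contain $b$. If $b\in\{u,v\}$, or if these cycles share two nodes, then $e$ is $(4D+2)$-redundant. We therefore consider only links for which $b\notin\{u,v\}$ and $C_u\cap C_v=\{b\}$. At least one of $b(u),b(v)$ equals $b$, since otherwise both cycles contain the parent of $b$. There are two types.

*Type 1: $b(u)=b$ and $b(v)\ne b$.* Assign $e$ to $u$. Suppose another link $e'=uv'$ is assigned to $u$; its top is also $b$. The cycles $C_{e'}$ and $C_{v'}$ share $v'$ and $b$. The cycles $C_{v'}$ and $C_v$ share $b$ and its parent. The union of these three cycles is thus 2-connected, contains $u$ and $v$, and avoids $e$. Hence at most $n_B$ links of this type fail to be $(6D+3)$-redundant.

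*Type 2: $b(u)=b(v)=b$.* Both ends lie in $U_b=\{x\in T_B:b(x)=b\}$, and the sets $U_b$ are pairwise disjoint. Suppose that $G-b-e$ has a $u$–$v$ path of length at most $j$. Some subpath joins $C_u-b$ to $C_v-b$ and has its interior outside both cycles. Together with the cycles it forms a 2-connected graph, so $e$ is $(4D+1+j)$-redundant.

For (a), the exceptional type 2 links with top $b$ therefore contain no cycle of length at most $2t$. There are at most $|U_b|^{1+1/t}+|U_b|$ of them. For (b), they must all belong to a fixed breadth-first tree of $G-b$, so there are at most $|U_b|$ of them. Summing over $b$ and adding the $5n_B$ earlier exceptions proves both parts. ∎

The second step charges each link to the destinations routed through it, as in [4] and [10].

**Lemma 11.** In a weakly stable network, the $s$-redundant outer links contribute at most $4s\,n_BM$ to the social cost.

*Proof.* Fix an optimal pair of paths for each ordered pair $(u,x)$, inside the clique if both players are major. Let $e=uv$ be $s$-redundant, as witnessed by $W$. Removing $e$ changes $\rho(u,x)$ only if $e$ is one of the two links at $u$ in the fixed pair.

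In that case the increase is at most $s$. For $x\in W$ this follows from (2). For $x\notin W$, deleting $e$ from the pair leaves paths from $x$ to $u$ and to $v$ that share only $x$, and Lemma 5(a) applies in the 2-connected graph $G-e$.

By (S2), the total price is therefore at most $2s\sum w(x)$, summed over the ordered pairs $(u,x)$ that are not both major. This sum is at most $n_BM+n_An_B\le2n_BM$. ∎

### C. Costly equilibria

Long arms attached to a center are a familiar source of poor equilibria without backup paths (cf. [7], [2]). Here the arms need two more properties. No link should be removable, and no two players should be able to improve each other's routes to the center.

**Definition 12.** Fix two nodes $h_1,h_2$, called *hubs*. The *arms* are the components of $G-\{h_1,h_2\}$. For a non-hub $x$, let $p(x)$ be its distance to $h_1$ in $G-h_2$, and let $q(x)$ be its distance to $h_2$ in $G-h_1$. The network is *balanced* if:

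a) every non-hub $x$ has a fan to the hubs whose paths to $h_1,h_2$ have lengths $p(x),q(x)$;

b) $-1\le p(x)-q(x)\le2$ for every non-hub $x$;

c) at least two arms are single nodes.

For non-hubs, we write $u\preceq v$ if $p(u)\le p(v)+1$ and $q(u)\le q(v)+1$.

A balanced network is 2-connected by (a) and (c). Being balanced does not depend on whether the hubs are adjacent.

**Lemma 13.** In a balanced network, any two non-hubs satisfy $u\preceq v$ or $v\preceq u$. Moreover, let $uv$ be a missing link, where $v$ is a non-hub.

a) If $u$ is a hub, the link lowers $\rho(u,x)$ only for $x$ in the arm of $v$.

b) If $u\preceq v$, the link lowers $\rho(u,x)$ only if $x$ is a hub or lies in the arm of $u$ or of $v$.

c) If $u\preceq v$ and the hubs are adjacent, the link lowers $\rho(u,h_1)+\rho(u,h_2)$ by at most $4\delta/(1+\delta)$.

*Proof.* If both relations fail, one node exceeds the other by at least two in $p$ and falls below it by at least two in $q$. Their values of $p-q$ then differ by at least four, which is impossible.

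a) The pair of hubs is tight. Let $x$ be a non-hub outside the arm of $v$, and take two disjoint $x$–$u$ paths, one of which uses the new link. That path leaves the arm of $x$ through the other hub and then takes at least two more steps. The second path stays in the arm of $x$ until it reaches $u$. We may replace those final steps by two steps through a single-node arm other than $x$.

b) Let $x$ lie in an arm containing neither $u$ nor $v$. In $G+uv$, two disjoint $u$–$x$ paths pass through one hub each. The path through $h_1$ has length at least
$$
\min\{p(u),1+p(v)\}+p(x)=p(u)+p(x).
$$
Likewise, the other has length at least $q(u)+q(x)$. The fans of $u$ and $x$ already achieve both lengths in $G$.

c) Write $p=p(u)$ and $q=q(u)$. In $G+uv$ the distance from $u$ to $h_1$ is still $\min\{p,q+1\}$, while $G$ has disjoint $u$–$h_1$ paths of lengths $p$ and $q+1$. So $\rho(u,h_1)$ drops by at most $\delta|p-q-1|/(1+\delta)$. Similarly, $\rho(u,h_2)$ drops by at most $\delta|p-q+1|/(1+\delta)$. The two absolute values sum to at most four. ∎

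Our long arms are *ladders* of height $k$. A ladder has two rails $\alpha_0\alpha_1\dots\alpha_k$ and $\beta_0\beta_1\dots\beta_k$, where $\alpha_0=h_1$ and $\beta_0=h_2$. For each $1\le j\le k$ it also has a node $y_j$ adjacent to $\beta_{j-1}$ and $\alpha_j$, and a node $z_j$ adjacent to $\alpha_j$ and $\beta_j$. Its $4k$ non-hub nodes have the following values.

| node | $\alpha_j$ | $z_j$ | $y_j$ | $\beta_j$ |
|---|---|---|---|---|
| $p$ | $j$ | $j+1$ | $j+1$ | $j+2$ |
| $q$ | $j+1$ | $j+1$ | $j$ | $j$ |

The required fans descend the two rails, with $\alpha_j$ crossing through $y_j$ and $\beta_j$ crossing through $z_j$.

Every link of a ladder is critical. Indeed, $y_j$ and $z_j$ have degree two. Removing $\alpha_{j-1}\alpha_j$ makes $\beta_{j-1}$ a cut node, and removing $\beta_{j-1}\beta_j$ makes $\alpha_j$ a cut node.

It remains to place the major players. Set
$$
\Lambda_1=\min\{n_B,\sqrt{c_B},\,c_B/(An_A)\},\qquad \Lambda_2=\min\{n_B,\sqrt{c_A}\}.
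$$
When $n_A=0$, set instead $\Lambda_1=\Lambda$ and $\Lambda_2=0$. In all cases $\Lambda\le\Lambda_1+\Lambda_2$.

**Proposition 14.** If $i\in\{1,2\}$ and $\Lambda_i\ge1000$, then some pairwise stable network has social cost $\Omega(\Lambda_in_BM)$.

*Proof.* Let $k=\lfloor\Lambda_i/1000\rfloor$. We distinguish four cases. In each, the major players form a clique, and there are $m$ ladders of height $k$ made of minor players. In Cases 1–3 we take $m=\lfloor n_B/(5k)\rfloor$, so that $km>n_B/6$, and the unused minor players become single-node arms. In Case 4 we take $m=\lfloor n_B/(100k)\rfloor$. In all cases $m\ge10$ and $km\ge n_B/200$.

If the hubs are minor, we include $h_1h_2$ exactly when both hubs gain at least $c_B$ from it. This pair then satisfies Definition 3, and the remaining checks hold with either choice. Clique links are kept by Lemma 4, and critical links are always kept.

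Each network below is balanced, with all values of $p$ and $q$ at most $k+2$. The hubs, the fans of any two nodes and a suitable single-node arm form a 2-connected graph with at most $4k+9$ nodes. So every routing cost is at most $7k$. A player's gain on any $8k+2$ minor destinations is therefore at most
$$
B=70k^2 .
$$
Note that $B+7kAn_A<c_B$ when $i=1$, and $B<c_A/4$ when $i=2$. For each missing link other than $h_1h_2$, we exhibit an end whose gain is strictly below its price.

*Case 1: $i=1$.* The hubs are minor. If $n_A>0$, attach the clique to the top of one ladder by links $a_1\alpha_k$ and $a_2\beta_k$, where $a_1,a_2$ are distinct major players. These links are critical, and the ladder links remain critical. The values $(p,q)$ are $(k+1,k+2)$ at $a_1$, $(k+2,k+1)$ at $a_2$, and $(k+2,k+2)$ at the other major players. The values on the ladder do not change.

Every minor non-hub $u$ satisfies $u\preceq a$ for every major $a$. Thus each missing link has a minor end to which Lemma 13(a) or (b) applies. That end gains at most $B+7kAn_A<c_B$.

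*Case 2: $i=2$ and $c_B\ge8\delta A/(1+\delta)$.* The hubs are major. The other major players form one arm, with $p=q=1$.

Consider a missing link from a major $u$ to a minor $v$. Either $u$ is a hub or $u\preceq v$, and all pairs of major players are tight. So $u$ gains at most $B<c_A$. For two minor players $u\preceq v$, parts (b) and (c) of Lemma 13 give
$$
g_u(v)\le B+\frac{4\delta A}{1+\delta}<c_B .
$$

*Case 3: $i=2$, $c_B<8\delta A/(1+\delta)$ and $n_B>12c_A$.* The hubs are minor, and both are linked to every member of a set $K\subseteq T_A$. We take $K=T_A$ if $A/(1+\delta)\ge c_B$, and $|K|=2$ otherwise. The major players form one arm, with $p=q=1$ on $K$ and $p=q=2$ outside it.

We first check that $a\in K$ keeps its links to the hubs. Removing $ah_1$ raises the two path lengths from $a$ to each $\alpha_j$, $j\ge1$, from $(j+1,j+2)$ to at least $(j+2,j+2)$. Removing $ah_2$ raises those to each $\beta_j$ from $(j+1,j+3)$ to at least $(j+2,j+3)$. In either event $a$ loses at least $km/2>c_A$.

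A hub that drops its link to $a$ loses at least $A/(1+\delta)$, which suffices if $K=T_A$. If $|K|=2$, the hub is left with only one common neighbor with each of the $n_A-2\ge8$ major players outside $K$. Each of these routing costs rises by at least $\delta/(1+\delta)$, so the loss exceeds $c_B$.

A link from a hub to a major player is missing only when $A/(1+\delta)<c_B$. All hub–major pairs are tight, so by Lemma 13(a) the hub gains just $A/(1+\delta)$. A major $u$ and a minor non-hub $v$ satisfy $u\preceq v$, and $u$ gains at most $B$. For a missing link between minor players, Lemma 13 again provides an end that gains at most $B$.

*Case 4: $i=2$ and $n_B\le12c_A$.* The hubs are minor, and there are exactly two single-node arms. Attach the clique by links $h_1a_1$ and $h_2a_2$ with $a_1\ne a_2$, and link every unused minor player to $a_1$ and $a_2$. All these links are critical. The clique and the unused players form an arm $X$. All pairs within $X$ are tight, and $p,q\in\{1,2\}$ on $X$.

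If a missing link has no end in $X$, Lemma 13 provides an end that gains at most $B$. Otherwise name its ends so that $u\in X$ and $v$ is minor. Player $u$ gains nothing on $X\setminus\{v\}$. It gains at most $B$ in total on the hubs, on $v$, and on the ladder containing $v$, if there is one.

Any other destination $x$ is still separated from $u$ by the hubs. The two new paths to $x$ have lengths at least $1+p(x)$ and $1+q(x)$, while $G$ offers lengths at most $2+p(x)$ and $2+q(x)$. So $u$ gains at most one on $x$. Altogether,
$$
g_u(v)\le B+4km+2<\frac{c_A}4+\frac{12c_A}{25}+2<c_A ,
$$
where we used $c_A\ge10^6$.

This proves stability in all cases. At least $m-1$ ladders are entire arms. In each of them, at least $k$ nodes are at distance at least $k/2$ from everything outside the arm. The outside has weight $M-4k\ge M/2$. Hence
$$
\mathcal S\ge (m-1)\,k\cdot\frac k2\cdot\frac M2=\Omega(\Lambda_in_BM).\qquad∎
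$$

### D. The price of anarchy

We can now state the main result. Recall $\Psi$ and $\Lambda$ from (1).

**Theorem 15.** Assume symmetric reliability requirements, $1<c_A\le c_B$, $c_A<A/2$, and either $n_A=0$ or $n_A\ge10$. The following hold with absolute constants.

A) For every $\delta\in[0,1]$, we have $PoA=\Omega(\Psi)$ and $PoA=O(\Psi+\log n_B)$.

B) For $\delta>0$, we have $PoA=O(\Psi/\delta)$. Thus $PoA$ has order $\Psi$ for each fixed $\delta>0$.

C) If $c_B\le\sqrt M$, or $c_A=c_B$, or $n_A=0$, then $PoA=\Theta(\Psi)$ uniformly in $\delta\in[0,1]$.

*Proof.* By Lemma 4, $\mathcal S_{opt}=\Theta(NM+c_Bn_B)$ and $PoA\ge1$. If $\Lambda<2000$, then $\Psi\le2001$ and the lower bound is immediate. Otherwise some $\Lambda_i\ge\Lambda/2\ge1000$, and the lower bound follows from Proposition 14.

For the upper bounds, let $G$ be weakly stable, and let $D'$ be the largest diameter of a graph $G-b$. We first show that
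$$
D=O(\Lambda),\qquad \delta D'=O(\Lambda),\qquad \sum_{u,x}w(x)\rho(u,x)=O(NM+c_Bn_B+\Lambda n_BM). \tag{6}
$$

If $n_A=0$, all routing costs are at most $18\Lambda$, by (2) and Proposition 7. One path of any optimal pair avoids a given third node, and $\delta$ times its length is at most twice the routing cost. This gives (6).

If $n_A\ge10$, then $r\le41\Lambda$. After the deletion of one node, each remaining minor player still reaches the clique along a path of its fan. So (5) gives the bounds on $D$ and $D'$. Pairs of major players contribute at most $\frac32NM$ to the sum. Extending a fan by clique links shows that a minor and a major player have routing cost at most $r+1$, so mixed pairs contribute at most $2(r+1)n_BM$. Corollary 9 covers the remaining pairs, and (6) follows.

The clique links cost at most $c_An_A^2\le NM$. Each exceptional link in Lemma 10 costs at most $2c_B$, and Lemma 11 covers the other outer links. For $\delta>0$, Lemma 10(b) and (6) therefore yield
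$$
\mathcal S=O\big(NM+c_Bn_B+\Lambda n_BM/\delta\big),
$$
which proves (B). For every $\delta$ and every integer $t\ge1$, Lemma 10(a) yields
$$
\mathcal S=O\big(NM+c_Bn_B^{1+1/t}+(\Lambda+t)\,n_BM\big). \tag{7}
$$
Taking $t=\lceil\log_2(2n_B)\rceil$ proves the upper bound in (A).

For (C), suppose first that $c_B\le\sqrt M$. Take $t=2$ in (7), and note that $c_Bn_B^{3/2}\le n_BM$. In the remaining cases, $c_B>\sqrt M$ and $\Lambda=\min\{n_B,\sqrt{c_B}\}\ge n_B^{1/4}$. The logarithmic choice of $t$ is then $O(\Lambda)$, and (7) again gives $O(\Psi)$. ∎

The first part of the next corollary includes the large network limit of [1].

**Corollary 16.** Under the assumptions of Theorem 15, the following hold uniformly in $\delta\in[0,1]$.

a) If $An_A\ge c_B$ and $n_B\ge\max\{n_A,c_B^2\}$, then $PoA=\Theta(\sqrt{c_A})$.

b) At every size, $PoA=O(\sqrt{c_B})$.

c) If $n_A=0$, then $PoA=\Theta\big(1+\min\{\sqrt{c_B},N/\sqrt{c_B}\}\big)$.

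*Proof.* In (a), we have $\sqrt{c_A}\le\Lambda\le\sqrt{c_A}+1$ and $n_BM\le NM+c_Bn_B\le3n_BM$. Also $c_B\le\sqrt M$, so Theorem 15(C) applies.

For (b), note that $\Psi\le1+\sqrt{c_B}$. Use part (C) if $c_B\le\sqrt M$. Otherwise $\log n_B=O(\sqrt{c_B})$, and part (A) suffices.

For (c), substitute $n_B=M=N$ in (1) and use part (C). ∎

Thus, in a large network, the efficiency loss is governed by the link price of the major players alone. With identical players, the reliability requirement leaves the order of the price of anarchy the same as in the game without it [5], [7].

### E. Monetary transfers

For the game with transfers, Proposition 12 of [1] states a bound linear in the link price, and a constant bound in the large network limit. Our argument improves the former.

**Proposition 17.** Under the assumptions of Theorem 15, every network that is stable with transfers satisfies the upper bounds of Theorem 15 on $\mathcal S/\mathcal S_{opt}$. In particular, $\mathcal S/\mathcal S_{opt}=O(\sqrt{c_B})$ at every size and for every $\delta\in[0,1]$.

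*Proof.* Transfers cancel in the social cost, and such a network is weakly stable. The upper bounds in Theorem 15 and Corollary 16(b) were proved for all weakly stable networks. ∎

## IV. Conclusions

Under symmetric reliability requirements and the price assumptions of [1], the price of anarchy of a large network has order $\sqrt{c_A}$. For a fixed positive backup weight, and with no major players or at least ten, formula (1) gives its order at every size. We made no attempt to optimize the constants.

Some questions remain. When $\delta$ tends to zero, $c_B>\sqrt M$ and $\Lambda=o(\log n_B)$, our bounds may differ by an additive $O(\log n_B)$ term that comes from link costs. We do not know whether this term is needed. Our lower bound relies on node-disjoint paths and on the absence of transfers. It would be interesting to find the exact order for link-disjoint paths, for finite networks with transfers, and for players who require more than one backup path.
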